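# Sharp smoothness thresholds for composite quantile estimation in partially functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the slope function must be for composite quantile regression on empirical principal components to attain its usual rate in a partially functional linear model. The covariates have finite fourth moments, the eigenvalues satisfy $\lambda_j\asymp j^{-a}$, and the slope coefficients are $O(j^{-b})$, where $a>1$ and $b>1/2$. The quantile levels are fixed, the error law is regular at these levels, and the truncation level is nonrandom. The squared error rate $n^{-(2b-1)/(a+2b)}$ was previously obtained for $b>a/2+1$. Under the score condition $E\xi_j^4\le C\lambda_j$ of Du, Xu and Cao (2018), we show that it holds if and only if $b\ge\min\{(a+1)/2,3/2\}$. Under the customary condition $E\xi_j^4\le C\lambda_j^2$, it holds uniformly if and only if $a+2b\ge3$, and the estimator can be made uniformly consistent if and only if $a+4b>4$. Necessity follows from explicit designs with normal errors on which least squares keeps the usual rate. We also find the minimax rate and attain it with a weighted composite quantile estimator.

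*AMS subject classifications:* 62G05, 62G20, 62C20

*Keywords:* Partially functional linear regression model; Composite quantile regression; Principal components; Leverage; Lower bound

## 1. Introduction

Many regression problems involve a curve together with a few scalar covariates. A common way to fit them is to replace the curve by its leading principal component scores. Suppose that the covariance eigenvalues decay like $j^{-a}$ and the coefficients of the slope like $j^{-b}$. Hall and Horowitz (2007) showed that least squares on about $n^{1/(a+2b)}$ scores has squared $L_2$ error of the optimal order $n^{-(2b-1)/(a+2b)}$. They assumed $b>a/2+1$ and a lower bound on the eigenvalue spacings. Shin (2009) added scalar covariates, and Imaizumi and Kato (2018) treated functional responses. Operator methods give bounds for least squares without spacing conditions; see Blanchard and Mücke (2018) and Hucker and Wahl (2022).

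Quantile methods are attractive here because they need no moments of the error. Kato (2012) proved the same rate for quantile regression on principal components, uniformly in the quantile level and allowing discretely observed curves. Lu, Du and Sun (2014) studied the partially functional model. Du, Xu and Cao (2018) used the composite quantile regression (CQR) loss of Zou and Yuan (2008), with and without an adaptive LASSO penalty on the scalar coefficients. Both Kato (2012) and Du et al. (2018) keep the spacing condition and the restriction $b>a/2+1$. The latter paper has an unusual feature: it bounds the fourth moment of the $j$th score by $C\lambda_j$, whereas the customary bound is $C\lambda_j^2$. This raises the question of how much smoothness the estimator needs, and how the answer depends on the moments of the scores.

We answer this question for fully observed curves, fixed quantile levels and nonrandom truncation. Assume $\lambda_j\asymp j^{-a}$, $E\|X\|^4\le C$ and $E\xi_j^4\le C\lambda_j^\nu$ with $0\le\nu\le2$, together with the regularity conditions of Section 2.2. The results depend on $\nu$ only through
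$$s=\min\{2a,\ 2+(2-\nu)a\}.$$
The CQR estimator attains the usual rate uniformly if and only if $a+2b\ge s+1$. The minimax rate equals the usual rate if and only if $a+2b\ge s$. Table 1 lists three cases. Our upper bounds use no spacing condition, while our counterexamples satisfy it.

**Table 1.** Values of $b>1/2$ for which the rate $n^{-(2b-1)/(a+2b)}$ is obtained.

| Score condition | Earlier sufficient condition | CQR, exact range | Minimax, exact range |
|---|---|---|---|
| $\nu=0$ | | $b\ge(a+1)/2$ | $b\ge a/2$ |
| $\nu=1$ | $b>a/2+1$ | $b\ge\min\{(a+1)/2,3/2\}$ | $b\ge\min\{a/2,1\}$ |
| $\nu=2$ | $b>a/2+1$ | $b\ge(3-a)/2$ | all $b$ |

The gap between the last two columns arises because the check loss amplifies truncation bias. With $m$ components, the worst-case squared error contains a term $m^{s+2-a-4b}$ that is absent for least squares. This term can tend to infinity even when the errors are normal.

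Two related effects are known in fixed dimension. Least absolute deviation regression is sensitive to leverage (Ellis & Morgenthaler, 1992), and omitted variable bias in quantile regression involves a weighted projection (Angrist, Chernozhukov & Fernández-Val, 2006). Our example combines the two. We know of no earlier necessary smoothness condition for principal component quantile regression.

Section 2 gives the model, the conditions and the results. Section 3 describes the counterexample, and Section 4 concludes. Proofs are in the Appendix.

## 2. Estimation and smoothness thresholds

### 2.1. Partially functional linear regression model

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$, where
$$Y=\langle X,\beta\rangle+Z^T\theta+\varepsilon. \tag{1}$$
Here $X$ is a centered random element of $L_2[0,1]$ and $Z\in\mathbb R^p$, with $p$ fixed. The covariance operator $K$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal basis of eigenfunctions $\phi_j$. Put $\xi_j=\langle X,\phi_j\rangle$ and $\gamma_j=\langle\beta,\phi_j\rangle$.

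Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=n^{-1}\sum_iX_i\otimes X_i$. Throughout, the truncation level $m=m_n\le n/2$ is nonrandom. We write $\hat\Pi$ for the projection onto $\mathrm{span}(\hat\phi_1,\dots,\hat\phi_m)$ and $Q=I-\hat\Pi$.

### 2.2. Upper bound for the composite quantile estimator

Fix levels $0<\tau_1<\dots<\tau_M<1$ and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Consider the criterion
$$\sum_{k=1}^M\sum_{i=1}^n\omega_i\,\rho_{\tau_k}\big(Y_i-\alpha_k-Z_i^T\theta'-\langle X_i,\beta'\rangle\big). \tag{2}$$
The estimator $\hat\beta_m$ of Du et al. (2018) is obtained by taking $\omega_i=1$ and minimizing over $\alpha_1,\dots,\alpha_M$, $\theta'$ and $\beta'$ in the range of $\hat\Pi$. The case $M=1$ is ordinary quantile regression. Ties are broken lexicographically when the design has full rank, and arbitrarily otherwise.

Let $a>1$, $b>1/2$, $0\le\nu\le2$ and $C_0\ge1$. We use the following conditions.

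**C1:** $E\|X\|^4\le C_0$.

**C2:** For all $j$, $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$, $E\xi_j^4\le C_0\lambda_j^\nu$ and $|\gamma_j|\le C_0j^{-b}$.

**C3:** $Z=\eta+\langle g,X\rangle$, where $g=(g_1,\dots,g_p)^T$ and $\|g_l\|\le C_0$. The vector $\eta$ is centered and uncorrelated with $X$, $E|\eta|^4\le C_0$, and $\Sigma=E\eta\eta^T\succeq C_0^{-1}I$.

**C4:** There are constants $q_1,\dots,q_M$ such that, almost surely, for all $k$ and $0<|t|\le C_0^{-1}$,
$$C_0^{-1}\le t^{-1}\{P(\varepsilon\le q_k+t\mid X,Z)-\tau_k\}\le C_0 .$$

Let $\mathcal P_\nu$ be the class of distributions satisfying (1) and C1–C4. Call a distribution *classical* if $\lambda_j=j^{-a}$, the variables $X,Z,\varepsilon$ are independent, $Z$ is bounded, and $\varepsilon\sim N(0,1)$.

**Remark 1.** Du et al. (2018) take $\nu=1$. Their spacing condition implies the lower bound on $\lambda_j$ in C2. We drop the spacing condition and, like Kato (2012), add the matching upper bound. Condition C4 holds for some $C_0$ whenever the error is independent of the covariates and its distribution function has a positive derivative at each of the $M$ quantiles. Classical members of $\mathcal P_1$ satisfy the assumptions of Du et al. (2018) other than $b>a/2+1$.

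**Theorem 1.** *Suppose $m^s=o(n)$. Then, uniformly over $\mathcal P_\nu$,*
$$\|\hat\beta_m-\beta\|^2=O_p\left\{\Big(\frac{m^{a+1}}n+m^{1-2b}\Big)\Big(1+\frac{m^{s+1}}n+m^{s+1-a-2b}\Big)\right\}.$$
*If also $E(\varepsilon\mid X,Z)=0$ and $E(\varepsilon^2\mid X,Z)\le C_0$, least squares on the same regressors has squared error $O_p(m^{a+1}/n+m^{1-2b})$.*

### 2.3. Lower bounds for the composite quantile estimator

In all lower bounds, $C_0$ is taken large enough in terms of $a,b,\nu,p$ and the quantile levels. We say that an estimator $\bar\beta$ has *worst-case error at least* $r_n$ if, for some $c>0$ and all large $n$,
$$\sup_P P\big(\|\bar\beta-\beta\|^2\ge c\,r_n\big)\ge1/3,$$
where the supremum is over the classical members of $\mathcal P_\nu$.

**Theorem 2.** *(i) Suppose $a+2b<s+1$, $m\to\infty$ and $m^s+m^{a+2b-1/2}=o(n)$. There are classical $P_n\in\mathcal P_\nu$ and $c>0$ such that*
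$$P_n\big(\|\hat\beta_m-\beta\|^2\ge c\,m^{s+2-a-4b}\big)\to1 .$$
*If $2<s<2a$, a single distribution serves for all $n$ and all such sequences $m$.*

*(ii) For every sequence $m$, the worst-case error of $\hat\beta_m$ is at least $m^{a+1}/n+m^{1-2b}$. If $m^s=o(n)$, it is at least*
$$m^{a+1}/n+m^{1-2b}+m^{s+2-a-4b}.$$

The two theorems together give exact rates and thresholds.

**Corollary 1.** *(i) If $m=O(n^{1/(a+2b)})$ and $m^s=o(n)$, the worst-case squared error of $\hat\beta_m$ has exact order $m^{1-2b}+m^{s+2-a-4b}$.*

*(ii) Some sequence $m$ gives $\|\hat\beta_m-\beta\|^2=O_p(n^{-(2b-1)/(a+2b)})$ uniformly over $\mathcal P_\nu$ if and only if $a+2b\ge s+1$.*

*(iii) Some sequence $m$ makes $\hat\beta_m$ uniformly consistent over $\mathcal P_2$ if and only if $a+4b>4$.*

Theorems 1(i) and 2(i) of Du et al. (2018) concern a fixed distribution. The threshold is sharp in that sense too. Their penalized estimator adds $\varrho\sum_l|\theta_l'|/\hat\theta_l^2$ to (2), where $\hat\theta$ is the unpenalized estimate and $0/0=0$.

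**Corollary 2.** *Let $\nu=1$ and $m\asymp n^{1/(a+2b)}$. Let $\hat\beta$ be either $\hat\beta_m$ or the penalized estimator with $\varrho=o(\sqrt n)$.*

*(i) The bound $\|\hat\beta-\beta\|^2=O_p(n^{-(2b-1)/(a+2b)})$ holds for every fixed $P\in\mathcal P_1$ if and only if $b\ge\min\{(a+1)/2,3/2\}$.*

*(ii) If $b<\min\{(a+2)/4,1\}$, there is a fixed $P\in\mathcal P_1$ under which $\|\hat\beta-\beta\|\to\infty$ in probability.*

*In both parts the counterexample is classical, and least squares attains the rate $n^{-(2b-1)/(a+2b)}$ on it.*

**Remark 2.** For the eigenvalue decay of Brownian motion, $a=2$, the condition $b>2$ can thus be replaced by $b\ge3/2$ and by nothing weaker. For $b<1$ the estimator can diverge. Normality is not essential in Theorem 2(i). Its proof applies, with constants depending on the error law, to any continuous law satisfying C4, including the Cauchy law.

### 2.4. The minimax rate and a weighted estimator

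The failure of $\hat\beta_m$ is not forced by the absence of error moments. Put $W_i=(1,Z_i,X_i)$. For $h=(h_0,h_1,h_2)\in\mathbb R\times\mathbb R^p\times L_2[0,1]$, write
$$\langle W_i,h\rangle=h_0+Z_i^Th_1+\langle X_i,h_2\rangle,\qquad \|h\|_n^2=n^{-1}\sum_i\langle W_i,h\rangle^2 .$$
Given $\epsilon_1\in(0,1)$ and $L\ge1$, set $m=\lfloor\epsilon_1n^{1/\max(a+2b,s)}\rfloor$, $r=Lm^{(1-a-2b)/2}$ and
$$\omega_i=1+r\sup_h\frac{|\langle W_i,h\rangle|}{(\|h\|_n^2+m^{-a}\|Qh_2\|^2)^{1/2}} .$$
Let $\tilde\beta$ be the slope obtained by minimizing (2), with these weights, subject only to $m^{-a/2}\|Q\beta'\|\le r/4$. Set $\tilde\beta=0$ if no minimizer exists.

**Theorem 3.** *Let $r_n^*=n^{-(2b-1)/\max(a+2b,s)}$.*

*(i) Every estimator has worst-case error at least $r_n^*$.*

*(ii) For every $\epsilon>0$ there are $\epsilon_1$, $L$ and $C$, depending only on $\epsilon$ and the class, such that for all large $n$,*
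$$\sup_{P\in\mathcal P_\nu}P(\|\tilde\beta-\beta\|^2>Cr_n^*)\le\epsilon .$$

**Remark 3.** The weights increase with leverage, which is the opposite of the usual robust practice. The expected check loss grows only linearly at observations whose fitted values are far from the truth. The weights restore quadratic growth at those observations.

## 3. The counterexample

Assume $a+2b<s+1$. Let $\lambda_j=j^{-a}$, let $\{\phi_j\}$ be the Haar basis, and put $K=\sum_j\lambda_j\phi_j\otimes\phi_j$. For $d$ a power of two, define
$$A_d=\{2d+1,\dots,3d\},\qquad B_d=\{48d+1,\dots,49d\}.$$
All these sets are disjoint as $d$ varies. A Hadamard matrix gives orthonormal bases $v_1,\dots,v_d$ of $\mathrm{span}\{\phi_j:j\in A_d\}$ and $w_1,\dots,w_d$ of $\mathrm{span}\{\phi_j:j\in B_d\}$ whose coefficients are all $\pm d^{-1/2}$. We take the coefficients of $v_1$ and $w_1$ to be positive.

For a small constant $\epsilon_0$, put
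$$\pi_0=\epsilon_0d^{1-s},\quad \pi_1=\epsilon_0d^{-s},\quad \pi_2=\epsilon_0d^{1-a-2b},\quad x=\frac{\sqrt{\pi_1}}{\pi_2},\quad y=\frac1{\sqrt{17\pi_2}} .$$
Since $a+2b<s+1$, there is $d_0$ such that $17\pi_1<\pi_2$ for $d\ge d_0$. *Block $d$* consists of the curves $X=\pm K^{1/2}\zeta$ in Table 2. Each probability is divided equally between the two signs.

**Table 2.** The curves of block $d$.

| Type | $\zeta$ | Probability |
|---|---|---|
| 0 | $\pi_0^{-1/2}v_l$ or $\pi_0^{-1/2}w_l$, $2\le l\le d$ | $\pi_0$ each |
| 1 | $(1-17\pi_1/\pi_2)^{1/2}\pi_1^{-1/2}v_1$ | $\pi_1$ |
| 2 | $4xv_1+yw_1$ | $\pi_2$ |
| 3 | $xv_1-4yw_1$ | $\pi_2$ |

Given $m$, the *active* block is the one with $8d\le m<16d$. If $2<s<2a$, we use all blocks with $d\ge d_0$, so that the distribution does not depend on $m$ or $n$. Otherwise we use only the active block.

With probability $1/4$, let $X=2\sum_j\pm\lambda_j^{1/2}\phi_j$, with independent signs, where the sum is over the indices belonging to no block in use. With the remaining probability, let $X=0$. Let $Z$ be uniform on $\{-1,1\}^p$, and let $X,Z,\varepsilon$ be independent. Finally, set $\theta=0$, $\gamma_j=j^{-b}$ on the sets $B_d$ in use, and $\gamma_j=0$ elsewhere.

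The idea is as follows. Truncation keeps $A_d$ and discards $B_d$, which leaves a large residual on the curves of type 2. Types 2 and 3 cancel in the covariance, so least squares is not misled. The derivative of the check loss is bounded, however. The largest possible contributions of types 1, 2 and 3 to the estimating equation in the direction $v_1$ are about in the ratio $1:4:1$. Type 2 therefore prevails, and the fit reduces its residual by putting a large coefficient on $v_1$, where the true coefficient is zero.

## 4. Conclusion

Under C1–C4 and nonrandom truncation, the condition $b>a/2+1$ can be replaced by $a+2b\ge s+1$ for principal component CQR, and by $a+2b\ge s$ if the estimator may be changed. Neither condition can be weakened. For $\nu=2$ our counterexample varies with $n$, so it concerns uniform statements such as that of Kato (2012). We have not treated data-driven truncation or the limit distribution of $\hat\theta$ in the enlarged range.

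## Appendix. Proofs of theorems

The constants $c,C$ do not depend on $n$, $m$ or the member of $\mathcal P_\nu$, and stochastic orders are uniform over the class unless a fixed distribution is specified. Put
$$\mu=m^{-a},\quad K_\mu=K+\mu I,\quad T_m=m+nm^{1-a-2b},\quad \ell(t)=\min(t^2,|t|).$$
With $W=(1,Z,X)$, define $\|h\|_P^2=E\langle W,h\rangle^2$ and $\|h\|_*^2=\|h\|_P^2+\mu\|h_2\|^2$. Let
$$S_i=\sup_{h\ne0}\frac{|\langle W_i,h\rangle|}{\|h\|_*},\qquad \delta=\sup_{h\ne0}\frac{\big|\|h\|_n^2-\|h\|_P^2\big|}{\|h\|_*^2}.$$
The first lemma uses the change of norm familiar from spectral regularization; see Hucker and Wahl (2022, Lemma 4).

**Lemma 1.** *We have $ES_i^2\le Cm$, $ES_i^4\le Cm^s$ and $E\delta^2\le Cm^s/n$. There is $\delta_0>0$ such that, when $\delta\le\delta_0$, we have $\hat\lambda_{m+1}\le C\mu$ and*
$$\|h\|_*^2\le C(\|h\|_n^2+\mu\|Qh_2\|^2)\quad\text{for all }h, \tag{3}$$
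$$\|Q\beta\|^2\le C(m^{1-2b}+\delta^2m^{1-a}). \tag{4}$$

**Proof.** By C3,
$$\|h\|_P^2=h_0^2+h_1^T\Sigma h_1+\|K^{1/2}(h_2+g^Th_1)\|^2\asymp h_0^2+|h_1|^2+\langle Kh_2,h_2\rangle. \tag{5}$$
Hence $S_i^2\le C(1+|Z_i|^2+\|K_\mu^{-1/2}X_i\|^2)$. Now
$$E\|K_\mu^{-1/2}X\|^2=\sum_j\lambda_j/(\lambda_j+\mu)\le Cm,$$
and C1 gives $E\|K_\mu^{-1/2}X\|^4\le Cm^{2a}$. If $s<2a$, then $a\nu>2$, and Minkowski's inequality gives
$$\big(E\|K_\mu^{-1/2}X\|^4\big)^{1/2}\le C\sum_{j\le m}j^{a-a\nu/2}+Cm^a\sum_{j>m}j^{-a\nu/2}\le Cm^{s/2}.$$
This proves the bounds for $S_i$.

In the Hilbert space with norm $\|\cdot\|_*$, the quantity $\delta$ is the operator norm of a centered average of independent rank-one operators with Hilbert–Schmidt norms $S_i^2$. Thus $E\delta^2\le ES_1^4/n$.

Taking $h_0=0$ and $h_1=0$ in the definition of $\delta$, and then using the min–max principle, we get
$$-\delta K_\mu\preceq\hat K-K\preceq\delta K_\mu,\qquad |\hat\lambda_j-\lambda_j|\le\delta(\lambda_j+\mu). \tag{6}$$
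For small $\delta_0$, it follows that $\hat\lambda_m\ge c\mu$, $\hat\lambda_{m+1}\le C\mu$ and $K_\mu\preceq2(\hat K+\mu I)$. In particular, $\|QK_\mu^{1/2}\|\le C\mu^{1/2}$. By (5) and (6),
$$c\mu\|\hat\Pi h_2\|^2\le\langle\hat Kh_2,h_2\rangle\le C\|h\|_P^2+\delta\|h\|_*^2 .$$
Together with $\|h\|_P^2\le\|h\|_n^2+\delta\|h\|_*^2$, this gives
$$\|h\|_*^2\le C\|h\|_n^2+C\delta\|h\|_*^2+\mu\|Qh_2\|^2,$$
and (3) follows after decreasing $\delta_0$.

For (4), put $f_l=\sum_{j\le m}\gamma_j\lambda_j^{-l}\phi_j$, so that $Kf_l=f_{l-1}$. Since $Q$ commutes with $\hat K$,
$$\|Qf_{l-1}\|\le\|\hat KQf_l\|+\|Q(\hat K-K)f_l\|\le C\mu\|Qf_l\|+C\mu^{1/2}\delta\|K_\mu^{1/2}f_l\| .$$
Iterate this for $l=1,\dots,l_0$, where $l_0=\lceil b/a\rceil$. We have $\mu^{2l_0}\|f_{l_0}\|^2\le Cm^{1-2b}$ and
$$\mu^{2l-1}\|K_\mu^{1/2}f_l\|^2\le C\mu^{2l-1}\sum_{j\le m}j^{(2l-1)a-2b}\le C(m^{1-a}+m^{1-2b}).$$
Since $\|\beta-f_0\|^2\le Cm^{1-2b}$, (4) follows. □

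A parameter value in (2) determines the array
$$t_{ik}=\alpha_k-q_k+Z_i^T(\theta'-\theta)+\langle X_i,\beta'-\beta\rangle .$$
Up to a term free of the parameters, (2) equals
$$\mathcal L(t)=\sum_{i,k}\omega_i\{\rho_{\tau_k}(\varepsilon_i-q_k-t_{ik})-\rho_{\tau_k}(\varepsilon_i-q_k)\}.$$
Put $\Lambda(t)=\sum_{i,k}\omega_i\ell(t_{ik})$. The next lemma is conditional on the covariates. The positive weights, the set $\mathcal V$ and the point $t^0$ may depend on the covariates.

**Lemma 2.** *Let $\mathcal V$ be a convex set of arrays, $t^0\in\mathcal V$ and $T>0$. With independent random signs $\sigma_i$, put*
$$\mathcal R(T)=\sum_kE_\sigma\sup_{t\in\mathcal V,\ \Lambda(t)\le T}\Big|\sum_i\sigma_i\omega_i(t_{ik}-t^0_{ik})\Big| .$$
*There is $c_1\in(0,1)$ such that, if $\Lambda(t^0)\le c_1T$, then with conditional probability at least $1-C\mathcal R(T)/T$,*
$$\mathcal L(t)-\mathcal L(t^0)\ge c_1T\quad\text{for all }t\in\mathcal V\text{ with }\Lambda(t)=T. \tag{7}$$
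*On this event, every $t\in\mathcal V$ with $\mathcal L(t)\le\mathcal L(t^0)$ has $\Lambda(t)<T$.*

**Proof.** The conditional mean of the $(i,k)$ term of $\mathcal L$ is
$$\omega_i\int_0^{t_{ik}}\{P(\varepsilon_i\le q_k+u\mid X_i,Z_i)-\tau_k\}\,du.$$
By C4 and monotonicity, it lies between $c\omega_i\ell(t_{ik})$ and $C\omega_i\ell(t_{ik})$. For small $c_1$, the mean of the left side of (7) is therefore at least $2c_1T$.

The check function is 1-Lipschitz. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the expected supremum of the absolute centered increment $\mathcal L(t)-\mathcal L(t^0)$ over $\{t\in\mathcal V:\Lambda(t)\le T\}$ is at most $4\mathcal R(T)$. Markov's inequality gives (7). The last claim follows from the convexity of $\mathcal L$ and the continuity of $\Lambda$ on the segment from $t^0$ to $t$. □

**Proof of Theorem 1.** We work on the event $\delta\le\delta_0$, whose probability tends to one. Let $\mathcal V$ consist of the arrays with $Q\beta'=0$, and take $t^0_{ik}=-\langle X_i,Q\beta\rangle$. By (4) and $s\le2a$,
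$$\|Q\beta\|^2=O_p\{T_m/(n\mu)\},\qquad \Lambda(t^0)\le\sum_{i,k}(t^0_{ik})^2\le Cn\mu\|Q\beta\|^2=O_p(T_m). \tag{8}$$
Let $H$ be the orthogonal projection of $\mathbb R^n$ onto
$$V=\{(\langle W_i,h\rangle)_{i\le n}:Qh_2=0\}.$$
By (3), $H_{ii}=\sup_{u\in V\setminus\{0\}}u_i^2/\|u\|_2^2\le CS_i^2/n$. Hence
$$\kappa:=\sum_iH_{ii}^2=O_p(m^s/n)=o_p(1).$$

Suppose $\Lambda(t)\le T$ and $\Lambda(t^0)\le T$. For each $k$, the vector $u=(t_{ik}-t_{ik}^0)_i$ lies in $V$ and satisfies $\sum_i\ell(u_i)\le CT$. We project the signs onto $V$, a device also used for subspaces of $L_1$ (Talagrand, 1990). Splitting according to whether $|u_i|\le1$ gives
$$|\sigma^Tu|=|(H\sigma)^Tu|\le C\|H\sigma\|_2\sqrt T+C\|H\sigma\|_\infty T .$$
Here $E_\sigma\|H\sigma\|_2^2\le m+p+1$ and $E_\sigma\|H\sigma\|_\infty^4\le\sum_iE_\sigma(H\sigma)_i^4\le3\kappa$. Thus
$$\mathcal R(T)/T\le C\big(\sqrt{m/T}+\kappa^{1/4}\big).$$
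Apply Lemma 2 with $T$ a large multiple of $T_m$. The fitted array $\hat t$ then satisfies
$$\Lambda(\hat t)=O_p(T_m). \tag{9}$$

Next, let $u\in V$ and $\Lambda_u=\sum_i\ell(u_i)$. Since $u_i^2\le H_{ii}\|u\|_2^2$, we have $\sum_iu_i^4\le\kappa\|u\|_2^4$. Hölder's inequality on $\{i:|u_i|>1\}$ gives
$$\|u\|_2^2\le\Lambda_u+\Lambda_u^{2/3}\kappa^{1/3}\|u\|_2^{4/3}.$$
By Young's inequality,
$$\|u\|_2^2\le3\Lambda_u+\kappa\Lambda_u^2 . \tag{10}$$
Take $u=(\hat t_{i1}-t^0_{i1})_i$. By (3), (9) and (10),
$$n\mu\|\hat\beta_m-\hat\Pi\beta\|^2\le C\|u\|_2^2=O_p\{T_m(1+T_mm^s/n)\}.$$
Combining this with (8) proves the first claim.

For least squares, the corresponding vector is $u=H\{(\varepsilon_i-t^0_{i1})_i\}$. It satisfies $\|u\|_2^2=O_p(T_m)$, so (3) and (8) prove the second claim. □

**Proof of Theorem 2(i).** We use the distribution of Section 3. Let $F$ be the error distribution function.

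*Step 1: the distribution belongs to the class.* Block $d$ has probability at most $\epsilon_0(2d^{2-s}+3/d)$, which is summable over powers of two when $s>2$. For small $\epsilon_0$, the blocks in use therefore have total probability at most $1/2$, and $P(X=0)\ge1/4$.

The cross terms of types 2 and 3 cancel. Also $17\pi_2y^2=1$ and $17\pi_2x^2=17\pi_1/\pi_2$. Hence $X$ has covariance $K$.

An entry of Table 2 with probability $\pi$ has $\|\zeta\|^2\le2/\pi$, and each of its coefficients is at most $d^{-1/2}\|\zeta\|$ in absolute value. The sum of $\pi\|\zeta\|^4$ over block $d$ is thus at most $Cd^s$. For $j\in A_d\cup B_d$, it follows that
$$E\xi_j^4\le C\lambda_j^2d^{s-2}\le C\lambda_j^\nu .$$
Block $d$ contributes at most $Cd^{s-2a}$ to $E\|X\|^4$. This is bounded, and it is summable when $s<2a$. The remaining curves have $|\xi_j|\le2\lambda_j^{1/2}$. So C1–C4 hold for large $C_0$.

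The stronger bound $\int EX^4(t)\,dt\le C$ used by Kato (2012) also holds. Indeed, each of $A_d$ and $B_d$ lies in one Haar level, so the block curves satisfy $\|X\|_\infty\le C\|X\|$, and the other curves are uniformly bounded.

From now on, $d$ is the active block. Let $X^*=K^{1/2}(4xv_1+yw_1)$. Choose $R_0$ such that, for all $k$,
$$F(q_k-R_0)\le\tau_k/8,\qquad 1-F(q_k+R_0)\le(1-\tau_k)/8 .$$
We fix $\epsilon_0$ small enough that also
$$\langle X^*,\beta\rangle=yd^{-1/2}\sum_{j\in B_d}j^{-a/2-b}\ge(17\epsilon_0)^{-1/2}49^{-a/2-b}\ge R_0+2. \tag{11}$$
Put $N=n\pi_2$. The assumptions give
$$n\pi_1\to\infty,\quad N\to\infty,\quad T_m\asymp m+N,\quad T_m=o(N^2),\quad T_m=o(n).$$
All assertions below hold with probability tending to one.

*Step 2: the empirical eigenspace.* Let $\Pi_A$ and $\Pi_B$ project onto the spans indexed by $A_d$ and $B_d$, and let $\mathcal H$ be the sum of these spans. Each $X_i$ lies in $\mathcal H$ or in $\mathcal H^\perp$, so $\mathcal H$ is invariant under $\hat K$.

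We have $\lambda_j\ge8\mu/3$ on $A_d$ and $\lambda_j\le\mu/3$ on $B_d$. By (6) and $\delta=o_p(1)$,
$$\Pi_A\hat K\Pi_A\succeq2\mu\Pi_A,\qquad \Pi_B\hat K\Pi_B\preceq\tfrac12\mu\Pi_B,\qquad \hat\lambda_m,\hat\lambda_{m+1}\in(\mu/2,2\mu).$$
By the min–max principle, the restriction of $\hat K$ to $\mathcal H$ has $d$ eigenvalues at least $2\mu$ and $d$ eigenvalues at most $\mu/2$. The projection $\hat\Pi$ keeps the first group and discards the second. In particular, it leaves $\mathcal H$ invariant.

Put $\Delta=\|\Pi_B\hat K\Pi_A\|/\mu$. We argue as in Davis and Kahan (1970). In the identity
$$\hat KQ\Pi_A=Q\Pi_A(\Pi_A\hat K\Pi_A)+Q\Pi_B\hat K\Pi_A,$$
the left side has norm at most $\frac12\mu\|Q\Pi_A\|$, and the first term on the right has norm at least $2\mu\|Q\Pi_A\|$. This and the analogous identity for $\hat\Pi\Pi_B$ give
$$\|Q\Pi_A\|\le\Delta,\qquad\|\hat\Pi\Pi_B\|\le\Delta . \tag{12}$$
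Only types 2 and 3 contribute to $\Pi_B\hat K\Pi_A$. Their counts $N_2$ and $N_3$ satisfy $N_2-N_3=O_p(N^{1/2})$. Hence
$$\Delta\le Cxy|N_2-N_3|/n=O_p(xn^{-1/2}). \tag{13}$$
Since $x^2/n\le1/N$ and $y^2/n\le1/N$, it follows that $\Delta=o_p(1)$ and $y\Delta=o_p(x)$.

*Step 3: the estimating equation.* By optimality in $\beta'$, there are subgradients $\psi_{ik}\in\partial\rho_{\tau_k}(\varepsilon_i-q_k-\hat t_{ik})$ such that $\psi_i=\sum_k\psi_{ik}$ satisfies $\sum_i\psi_i\hat\Pi X_i=0$. Put $z=K^{-1/2}v_1$, so that $\|z\|\le\mu^{-1/2}$. Then
$$\sum_i\psi_i\langle X_i,z\rangle=\sum_i\psi_i\langle X_i,Qz\rangle . \tag{14}$$
Since $z,Qz\in\mathcal H$, only the active block contributes to either side.

Divide the observations of that block into the $O(m)$ nonempty cells $G$ on which $(X_i,Z_i)$ is constant. Let $n_G$ be the size of $G$ and $\bar\psi_G$ the average of $\psi_i$ over $G$. Let $D_G$ be the Kolmogorov distance between $F$ and the empirical distribution of the errors in $G$. The value $\hat t_{ik}=\hat t_{Gk}$ is constant on $G$, and $F$ is continuous. Therefore
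$$\Big|\bar\psi_G-\sum_k\{\tau_k-F(q_k+\hat t_{Gk})\}\Big|\le MD_G . \tag{15}$$
Conditionally on the covariates, $P(n_GD_G^2>u)\le2e^{-2u}$ (Massart, 1990), so $n_GD_G^2$ has conditional mean at most one. Also $\{\tau_k-F(q_k+t)\}^2\le C\ell(t)$. Thus (9) gives
$$\sum_Gn_G\bar\psi_G^2=O_p(T_m).$$
By the Cauchy–Schwarz inequality, (12) and (13), the absolute value of the right side of (14) is at most
$$O_p(T_m^{1/2})\{n\langle\hat KQz,Qz\rangle\}^{1/2}\le O_p(T_m^{1/2})\,n^{1/2}\Delta=O_p(xT_m^{1/2})=o_p(Nx). \tag{16}$$

*Step 4: the fit follows the curves of type 2.* For each $e\in\{-1,1\}^p$, at least $cn$ observations have $X_i=0$ and $Z_i=e$. By (9) and $T_m=o(n)$,
$$\max_{k,e}|\hat\alpha_k-q_k+e^T\hat\theta|=o_p(1).$$
Suppose that $\langle X^*,\hat\beta_m\rangle\le1$. On a cell with $X_i=\sigma X^*$, where $\sigma=\pm1$, (11) then gives $\sigma\hat t_{Gk}\le-R_0$ for every $k$.

Put $M_+=\sum_k\tau_k$ and $M_-=\sum_k(1-\tau_k)$, so that $M_++M_-=M$. There are $2^{p+1}$ cells of type 2, and each has $D_G=o_p(1)$. So (15) gives $\sigma\bar\psi_G\ge\frac34M_\sigma$ on these cells. Each sign occurs $\{1/2+o_p(1)\}N$ times, and $\langle X^*,z\rangle=4x$. Type 2 therefore contributes at least $\{3/2-o_p(1)\}MNx$ to the left side of (14).

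Type 0 contributes nothing. For types 1 and 3, we use $-M_-\le\psi_i\le M_+$, the asymptotic balance of the two signs, and $n\sqrt{\pi_1}=Nx$. Each of these types contributes at least $-\{1/2+o_p(1)\}MNx$.

The left side of (14) is thus at least $\{1/2-o_p(1)\}MNx$, which contradicts (16). Hence $\langle X^*,\hat\beta_m\rangle>1$.

*Step 5: the size of the error.* Since $\hat\beta_m=\hat\Pi\hat\beta_m$ and $\hat\Pi$ commutes with $\Pi_A+\Pi_B$, (12) gives
$$\|\Pi_B\hat\beta_m\|\le\Delta\|(\Pi_A+\Pi_B)\hat\beta_m\|.$$
So $\|\Pi_B\hat\beta_m\|\le2\Delta\|\Pi_A\hat\beta_m\|$, and
$$1<\langle X^*,\hat\beta_m\rangle\le C\mu^{1/2}(x+y\Delta)\|\Pi_A\hat\beta_m\|\le C\mu^{1/2}x\|\Pi_A\hat\beta_m\| .$$
Because $\Pi_A\beta=0$, we conclude that
$$\|\hat\beta_m-\beta\|^2\ge\frac{c}{\mu x^2}=\frac{c\,\pi_2^2}{\mu\pi_1}\asymp m^{s+2-a-4b}. \qquad\square$$

**Proof of Theorem 2(ii).** Take a classical distribution with $X$ Gaussian, $Z$ uniform on $[-1,1]^p$ and $\theta=0$.

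For the bias term, let $\beta=(4m)^{-b}\sum_{j\le4m}\sigma_j\phi_j$ with independent random signs. The projection $\hat\Pi$ has rank $m$ and does not depend on the signs, so $E_\sigma\|\hat\Pi\beta\|^2\le\|\beta\|^2/4$. Hence, for some choice of signs, with probability at least $1/2$,
$$\|\hat\beta_m-\beta\|^2\ge\|Q\beta\|^2\ge\|\beta\|^2/2\asymp m^{1-2b}.$$

For the variance term, let $\beta=0$ and $U=(\langle X_i,\hat\phi_j\rangle)_{i\le n,j\le m}$. For large $n$, the design has full rank almost surely. Write the response vector as $U\bar\gamma+Y^\perp$, where $U^TY^\perp=0$. Given the covariates, $\bar\gamma$ is independent of $Y^\perp$ and has independent $N(0,1/(n\hat\lambda_j))$ coordinates. By regression equivariance, the coefficient vector of $\hat\beta_m$ is $\bar\gamma$ plus a function of $Y^\perp$ and the covariates.

A shift cannot increase the probability that a centered Gaussian vector lies in a centered ball (Anderson, 1955). Thus $\|\hat\beta_m\|^2$ is stochastically larger than $|\bar\gamma|^2$. By the variational characterization of sums of eigenvalues, $E\sum_{j>l}\hat\lambda_j\le\sum_{j>l}\lambda_j$. Taking $l=\lfloor m/4\rfloor$ gives $E\hat\lambda_{\lceil m/2\rceil}\le C\mu$. The coordinates with $j\ge m/2$ then give $|\bar\gamma|^2\ge cm^{a+1}/n$ with probability at least $1/2$.

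Finally, let $m^s=o(n)$. By passing to subsequences, it suffices to treat the case where $m\to\infty$ and $m^{s+2-a-4b}$ strictly exceeds both other terms. Then $a+2b<s+1$ and $n\ge m^{2a+4b-s-1}$. Together with $m^s=o(n)$, the latter gives $m^{2a+4b-1}=o(n^2)$. Part (i) therefore applies. □

**Proof of Corollary 1.** Part (i) follows from Theorems 1 and 2(ii). Taking $m\asymp n^{1/(a+2b)}$ in part (i) gives sufficiency in (ii) and (iii).

For necessity in (ii), let $a+2b<s+1$. By Theorem 2(ii), the stated rate forces $m\asymp n^{1/(a+2b)}$. If $s=2$, put $s'=2$. Otherwise choose
$$\max(2,a+2b-1)<s'<\min(s,a+2b). \tag{17}$$
This is the value of $s$ corresponding to $\nu'=2-(s'-2)/a\ge\nu$, and classical members of $\mathcal P_{\nu'}$ belong to $\mathcal P_\nu$. Theorem 2(i), applied with $\nu'$, gives a squared error of at least $cm^{s'+2-a-4b}$. This is of larger order than $m^{1-2b}$.

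For necessity in (iii), uniform consistency forces $m^{a+1}=o(n)$, and hence $m^2=o(n)$. Theorem 2(ii) then requires $m^{4-a-4b}\to0$, so $a+4b>4$. □

**Proof of Corollary 2.** Here $s=\min(2a,a+2)>2$. Consider first $\hat\beta_m$. Sufficiency follows from Theorem 1. Any $s'$ satisfying (17) lies in $(2,2a)$, so Theorem 2(i) supplies a fixed distribution, which proves necessity. Under the condition in (ii), we may also require $s'>a+4b-2$, and then the error diverges. Since $s'<a+2b$, Theorem 1 with $\nu'$ gives the assertion about least squares.

Now consider the penalized estimator. In the counterexample $\theta=0$, so the penalty vanishes at $t^0$ and $\mathcal L(\hat t)\le\mathcal L(t^0)$. Thus (9) still holds. The penalty does not involve $\beta'$, so (14) holds too, and the proof of Theorem 2(i) is unchanged.

For sufficiency, fix $P$. By (3), (5), (9) and (10), the unpenalized $\hat\theta$ is consistent. Hence $\hat\theta_l^{-2}=O_p(1)$ whenever $\theta_l\ne0$. Let $T$ be a large multiple of $T_m$. On $\{\Lambda(t)=T\}$, (3), (5) and (10) give $|\theta'-\theta|^2\le C(T+\kappa T^2)/n$. The penalty there falls below its value at $t^0$ by at most
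$$O_p(\varrho)\,|\theta'-\theta|=o_p(T).$$
By (7) and convexity, (9) holds for the penalized fit. The rest of the proof of Theorem 1 applies. □

**Proof of Theorem 3.** (i) Take a classical distribution with Gaussian $X$ and $\theta=0$. By the Varshamov–Gilbert bound, there are at least $2^{d/8}$ slopes supported on $d<j\le2d$, with coefficients in $\{0,(2d)^{-b}\}$, whose pairwise squared distances are at least $cd^{1-2b}$. The Kullback–Leibler divergences between the sample laws are at most $nd^{1-a-2b}$. Let $d$ be a large multiple of $n^{1/(a+2b)}$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives the familiar lower bound $n^{-(2b-1)/(a+2b)}$.

For the other bound, take a power of two $d$ with $n\le d^s<2^sn$, and let $\epsilon_0=1/8$. In Section 3, use a single block on the indices $A_d$ alone. Let it consist of $\zeta=\pi_1^{-1/2}v_1$ with probability $\pi_1$, and of $\zeta=\pi_0^{-1/2}v_l$, $2\le l\le d$, with probability $\pi_0$ each. The covariance is $K$, and the moment bounds of Step 1 hold as before.

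The two slopes
$$\beta_\pm=\pm c\,d^{(1-a)/2-b}K^{-1/2}v_1$$
satisfy C2 and have $\|\beta_\pm\|^2\asymp d^{1-2b}$. They are orthogonal to $X$ except on an event of probability $\pi_1$. The total variation distance between the two sample laws is therefore at most $n\pi_1\le1/8$. Under one of them, any estimator has error at least $\|\beta_+\|$ with probability at least $7/16$. This gives the lower bound $n^{-(2b-1)/s}$.

(ii) We have $m^s/n\le\epsilon_1^s$ and $m/(nr^2)\le L^{-2}$. By Lemma 1 and Markov's inequality, the event
$$\{\delta\le\delta_0,\ \mu^{1/2}\|Q\beta\|\le r/4\}$$
has probability at least $1-C(\epsilon_1^s+L^{-2})$. On this event the true parameter is feasible. We apply Lemma 2 to the set of feasible arrays, with $t^0=0$ and $T=nr^2/2$.

Fix $k$. For a feasible parameter, put $h=(\alpha_k-q_k,\theta'-\theta,\beta'-\beta)$ and $J^2=\|h\|_n^2+\mu\|Qh_2\|^2$. Then $\mu\|Qh_2\|^2\le r^2/4$. If $J>r$, the definition of the weights gives $\max(1,|t_{ik}|)\le(J/r)\omega_i$. In that case
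$$\sum_i\omega_i\ell(t_{ik})=\sum_i\frac{\omega_it_{ik}^2}{\max(1,|t_{ik}|)}\ge\frac rJ\,n\|h\|_n^2\ge\frac34nrJ>T .$$
Thus $\Lambda(t)\le T$ implies $J\le r$, and then $\|h\|_*\le Cr$ by (3).

Inequality (3) also gives $\omega_i\le1+CrS_i$. Consequently,
$$\mathcal R(T)\le Cr\Big(\sum_i\omega_i^2S_i^2\Big)^{1/2}\le Cr\Big(\sum_iS_i^2\Big)^{1/2}+Cr^2\Big(\sum_iS_i^4\Big)^{1/2}.$$
By Lemma 1, the expectation of the right side is at most $CT(L^{-1}+\epsilon_1^{s/2})$.

Choose $L$ large and $\epsilon_1$ small. By Lemma 2, with probability at least $1-\epsilon$, every feasible parameter with $\mathcal L\le0$ has $\|h\|_*\le Cr$ for each $k$. These parameters form a nonempty, closed, bounded and convex set, so a minimizer exists. It satisfies
$$\|\tilde\beta-\beta\|^2\le Cr^2/\mu=CL^2m^{1-2b},$$
which is of order $r_n^*$. □
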